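# Masking a Continuous State While Sensing It: A Fisher-Information Threshold for Secure ISAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure integrated sensing and communication (ISAC), a transmitter can hide a fixed state by estimating it from feedback and then choosing inputs that give the eavesdropper a state-independent output law $Q$. With finitely many states the estimate is eventually exact. We ask what happens when the state $s$ is a real number, so that the estimation error never disappears. We consider smooth, positive, finite-alphabet channels with conditionally independent outputs and an identifiable state. The eavesdropper's channel is invertible and maps a positive input law $P_s$ to $Q$. We show that the least worst-case divergence between her $n$ observations and $Q^{\otimes n}$ is $(\max_s c(s)+o(1))\log n$, where $c(s)$ is the value of an explicit water-filling problem. The constant vanishes exactly when the feedback carries at least as much Fisher information as the family $P_s$ itself. If this inequality is strict for every state, the divergence can be kept bounded. On either side of the threshold, a dithered policy keeps the total information leaked about the state bounded, whereas plugging in the maximum-likelihood estimate can leak an unbounded amount. The policies support confidential communication and efficient estimation without a pre-shared key.

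**Index Terms.** Integrated sensing and communication, sensing security, Fisher information, resolvability, stealth.

## I. Introduction

An ISAC waveform that lets its transmitter measure the environment may let an eavesdropper measure it too; see [2] for a survey. Guo and Bloch [1] study this risk for a fixed state drawn from a finite set. Their transmitter estimates the state from feedback and selects a codeword type accordingly. At their sensing-secure point, all these types induce the same law $Q$ at the eavesdropper, and a resolvability code makes her observations resemble independent draws from $Q$. Evasive hypothesis testing [3] and the learn-then-mask policy of [4] also treat finitely many hypotheses. State masking in [5] has two states, and the transmitter knows which is in force. For continuous parameters, waveform designs such as [6] enlarge the gap between two estimation errors.

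The present work asks whether estimating and then masking still works for a continuous state. The difficulty is a coincidence of scales. After $t$ channel uses, the transmitter's error is of order $t^{-1/2}$, and so is the resulting bias at the eavesdropper. This is precisely the bias that her next $t$ observations can begin to resolve. Each doubling of time may therefore give her a constant amount of evidence. A detection exponent, normalized by the blocklength, does not register this effect.

The main idea is that the transmitter's estimation noise can *replace* part of the randomness of its input, instead of being added to it. Under the assumptions of Section III, we obtain four results. 1) Maximum-likelihood plug-in masking reveals a ratio of two Fisher informations at the true state. 2) A dithered policy leaks only a bounded amount about the state. 3) Imitating $Q^{\otimes n}$ has an exact logarithmic cost, with a threshold and a strong converse. 4) These policies retain the secrecy-rate expression of the sensing-secure point in [1].

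Several ingredients are borrowed. Divergence from a product law is the stealth criterion of [7]. Fisher information limits Bernoulli factories [8], and resampling from a sufficient statistic underlies sample amplification [9]. We use Le Cam's one-step estimator and his randomization between Gaussian experiments [10]. The converse adapts Rissanen's bound [11], in the pathwise spirit of [12]. Our Poisson-integral constraint is analogous to those of feedback control [13]. To our knowledge, neither the threshold for online masking nor its exact cost was previously known.

## II. Notation

Pmfs are row vectors and channels are stochastic matrices, so $PW$ is an output law. Logarithms are natural, and a dot denotes a derivative in the state. We write $\mathbb D$, $\mathbb I$ and $\mathbb H$ for divergence, mutual information and entropy. A symmetric matrix has positive and negative parts $\mathsf A=\mathsf A_+-\mathsf A_-$. With $\psi(x)\triangleq x-\log(1+x)$,
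$$\mathbb D\big(\mathcal N(0,\mathsf C)\,\|\,\mathcal N(0,\mathsf I)\big)=\tfrac12\operatorname{tr}\psi(\mathsf C-\mathsf I).$$
The mean of $f$ over the unit circle is $\langle f\rangle$. For $\epsilon>0$ and $a=e^{-\epsilon}$, let
$$p(\omega)\triangleq\frac1{\pi(1+\omega^2)},\qquad p_a(\varphi)\triangleq\frac{1-a^2}{|1-ae^{i\varphi}|^2}.$$
If $\omega$ has density $p$, then $\epsilon\omega$ modulo $2\pi$ has density $p_a/2\pi$.

We use three standard facts.

**(F1)** (Stirling's formula.) Take a multinomial vector with $\ell$ trials and $d+1$ probabilities bounded away from zero. *Smooth* it by adding independent uniform $[-\frac12,\frac12]$ variables to its first $d$ counts. Within distance $x\sqrt\ell$ of the mean, for $1\le x\le\ell^{1/7}$, the resulting density is $1+O(x^3/\sqrt\ell)$ times the Gaussian density with the multinomial's mean and covariance.

**(F2)** [14] Take a sum of $\ell$ independent, centered, uniformly bounded variables whose total variance is of order $\ell$. After division by $\sqrt\ell$, it can be coupled to a Gaussian of the same variance with mean absolute difference $O(\ell^{-1/2})$.

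**(F3)** [15] A smooth, positive, even function $f$ on the circle has an *outer factor* $\Phi$. This is a uniform limit of real polynomials on the closed disc, with $|\Phi|^2=f$ on the circle and $\log\Phi(a)^2=\langle p_a\log f\rangle$. The $m\times m$ Toeplitz matrix with symbol $f$ has determinant at least $\exp(m\langle\log f\rangle)$.

## III. System Model and Main Results

A transmitter (Tx) sends $X_t$, a receiver (Rx) observes $Y_{1,t}$, and an eavesdropper (Eve) observes $Y_{2,t}$. The channel is memoryless and its state $s$ is fixed. As in [1], Rx's output returns to Tx securely with unit delay. We assume the following.

1. The state lies in a compact interval $\mathcal S$, and all alphabets are finite. The channel is $V_s(y_1|x)W_s(y_2|x)$, with entries that are positive and $C^3$ in $s$.
2. The map $s\mapsto V_s$ is injective, and $\dot V_s\ne0$ for all $s$.
3. $|\mathcal X|=|\mathcal Y_2|=d+1\ge2$ and every $W_s$ is invertible. There is a pmf $Q$ such that $P_s\triangleq QW_s^{-1}$ has positive entries for all $s$.
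4. All parties know the kernels and the policy. None knows $s$.

Assumption 3 is the sensing-secure condition of [1], with a unique masking input.

**Definition 1.** A *policy* is a sequence of maps $X_t=f_t(\Omega,Y_1^{t-1})$. The variable $\Omega$ is independent of the state and contains the message, private randomness and any key. The *masking divergence* at a fixed horizon $n$ is
$$D_n(s)\triangleq\mathbb D\big(P_{Y_2^n|s}\,\|\,Q^{\otimes n}\big).$$
For a random state $S$, the *state leakage* is $\mathbb I(S;Y_2^n)$.

The leakage measures what Eve learns about the state. The divergence measures whether she can tell that the output is an imitation.

Three Fisher informations appear:
$$J_1(s)\triangleq\sum_{x,y}P_s(x)\frac{\dot V_s(y|x)^2}{V_s(y|x)},\qquad J_X(s)\triangleq\sum_x\frac{\dot P_s(x)^2}{P_s(x)},\qquad J_2(s)\triangleq\sum_y\frac{(P_s\dot W_s)(y)^2}{Q(y)}.$$
They belong to the feedback, to the masking input, and to Eve's output when the input law is frozen.

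Fix $g:\mathcal Y_2\to\mathbb R^d$ with mean zero and identity covariance under $Q$. Write $PWg\triangleq\sum_{x,y}P(x)W(y|x)g(y)$, and define
$$\Sigma_s\triangleq\operatorname{Cov}_{X\sim P_s}\big(\mathbb E_s[g(Y_2)|X]\big),\qquad\beta_s\triangleq\dot P_sW_sg=-P_s\dot W_sg.$$
The eigenvalues $r_i$ of $\Sigma_s$ are the squared canonical correlations of $X$ and $Y_2$, and they lie in $(0,1)$. Let $b_i$ be the coordinates of $\beta_s$ in an orthonormal eigenbasis. The coordinates of $\mathbb E_s[g(Y_2)|X]$ span the centered functions of $X$, so
$$J_X=\sum_i b_i^2/r_i,\qquad J_2=\sum_i b_i^2.$$

The *plug-in policy* draws $X_t\sim P_{\hat s_{t-1}}$, where $\hat s_{t-1}$ is Tx's maximum-likelihood estimate. It is the symbol-by-symbol analogue of the policy in [1], with ideal resolvability.

**Proposition 2.** *Under the plug-in policy, for $s$ in the interior of $\mathcal S$,*
$$\frac1m\sum_{j=1}^m2^{1-j}\Big|\sum_{2^{j-1}<t\le2^j}g(Y_{2,t})\Big|^2\longrightarrow d+2(1-\log2)\frac{J_2(s)}{J_1(s)}\quad\text{in probability.}$$
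*If $J_2/J_1$ is not constant and $S$ is uniform, then $\mathbb I(S;Y_2^n)\to\infty$.*

Eve thus learns about the state from the size of Tx's errors. This can always be prevented in the present model.

**Theorem 3.** *There are a policy and a constant $C$ such that $\mathbb I(S;Y_2^n)\le C$ for every $n$ and every prior.*

Imitating $Q^{\otimes n}$ is harder. For measurable $w:\mathbb R\to[0,\infty)$, let
$$\Gamma_s(w)\triangleq\sum_{i=1}^db_i^2\exp\Big(-\int p(\omega)\log\big(r_i+w(\omega)\big)\,d\omega\Big),$$
and define
$$c(s)\triangleq\inf\Big\{\frac1{8\pi}\int\psi(w(\omega))\,d\omega:\ \Gamma_s(w)\le J_1(s)\Big\}.\tag{1}$$
We call the objective in (1) the *cost* of $w$.

**Theorem 4.** *Under Assumptions 1–4, $c(s)=0$ if and only if $J_1(s)\ge J_X(s)$. Moreover:*

*(i) If $J_1>J_X$ throughout $\mathcal S$, some policy has $\sup_{n,s}D_n(s)<\infty$.*

*(ii) For every $\delta>0$, some policy has $D_n(s)\le(c(s)+\delta)\log n+C_\delta$ for all $n$ and $s$.*

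*(iii) For every $s_0\in\mathcal S$ and $\delta>0$, there are a neighborhood $\mathcal I$ of $s_0$ in $\mathcal S$ and sets $\mathcal A_n\subseteq\mathcal Y_2^n$ such that $Q^{\otimes n}(\mathcal A_n)\le n^{-c(s_0)+\delta}$ for large $n$, and*
$$\sup_{\text{policies}}\int_{\mathcal I}\mathbb P_s(Y_2^n\notin\mathcal A_n)\,ds\to0.$$

*Consequently,*
$$\inf_{\text{policies}}\max_s\frac{D_n(s)}{\log n}\to\max_sc(s),\qquad\inf_{\text{policies}}\int_{\mathcal S}\frac{D_n(s)}{\log n}\,ds\to\int_{\mathcal S}c(s)\,ds.\tag{2}$$

Part (iii) is a strong converse. Below the threshold, a single test exposes every policy, at most nearby states, with both error probabilities vanishing. No amount of secret key prevents this.

In (1), $w$ is the excess power spectrum of Eve's observations in logarithmic time. The quantity $\Gamma_s(w)$ is the feedback information needed to track the state within that excess. With no excess, $\Gamma_s(0)=J_X(s)$.

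**Lemma 5.** *The function $c$ is continuous, and the value of (1) is continuous in the level $J_1>0$. If $\kappa\triangleq J_X(s)/J_1(s)\ge1$, then*
$$\tfrac12r_{\min}^2(\sqrt\kappa-1)^2\le c(s)\le\tfrac18\Big(\sqrt{1+4r_{\max}(\kappa-\sqrt\kappa)}-1\Big)^2.\tag{3}$$

*Proof:* Appendix A. ∎

Lemma 5 and the choice $w=0$ prove the first sentence of Theorem 4. As all $r_i\to1$, both bounds in (3) tend to $\frac12(\sqrt\kappa-1)^2$.

Finally, let $R_1(s)=\mathbb I(X;Y_1)$, $R_2(s)=\mathbb I(X;Y_2)$ and $R_{\rm key}(s)=\mathbb H(Y_1|X,Y_2)=\mathbb H(Y_1|X)$, all with $X\sim P_s$.

**Theorem 6.** *Suppose that*
$$0<R<\min_s\min\{R_1(s),\,R_1(s)-R_2(s)+R_{\rm key}(s)\}.\tag{4}$$
*The policies of Theorems 3, 4(i) and 4(ii) can be chosen so that, for each $n$, they have an implementation carrying a uniform message of rate $R$, with private randomness and no pre-shared key. The average decoding error and the mutual information between the message and $Y_2^n$ vanish uniformly in $s$. Both $D_n(s)$ and $\mathbb I(S;Y_2^n)$ change by $o(1)$. Tx estimates $s$ with mean squared error $(1+o(1))/(nJ_1(s))$.*

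We do not determine whether the divergence can be bounded when $J_1=J_X$. Correlated outputs, vector states and nonunique masking inputs are also outside these results.

## IV. Numerical Example

Let Rx and Eve observe independent copies of a binary symmetric channel with crossover probability $q<1/2$ and a small unknown offset:
$$V_s(1|0)=W_s(1|0)=q+s,\qquad V_s(1|1)=W_s(1|1)=1-q+s.$$
Take $Q$ uniform, so that $P_s(1)=\frac12-s/(1-2q)$. At $s=0$,
$$r_1=(1-2q)^2,\qquad J_1=\frac4{1-r_1},\qquad J_X=\frac4{r_1}.$$
The threshold is therefore $q=(1-1/\sqrt2)/2\approx0.146$.

**Table I.** The bounds (3) at $s=0$, rounded.

| $q$ | $J_X/J_1$ | Lower bound on $c(0)$ | Upper bound on $c(0)$ |
|---|---|---|---|
| 0.10 | 0.56 | 0 | 0 |
| 0.15 | 1.04 | $4.9\times10^{-5}$ | $5.0\times10^{-5}$ |
| 0.20 | 1.78 | 0.0072 | 0.0098 |
| 0.25 | 3.00 | 0.0167 | 0.0320 |

Here $J_1(0)>J_2(0)=4$ for every $q$. Sensing better than Eve is thus not enough for bounded divergence. Also, $J_2\equiv4$ while $J_1$ is a nonconstant rational function of $s$. The plug-in policy therefore reveals the state up to finitely many possibilities. It does so even at $q=0.10$, where bounded divergence is achievable on a small interval around zero.

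## V. Proof of Theorems 3 and 4

Fix $\epsilon>0$ and $a=e^{-\epsilon}$. Block $j$ is the time interval $(t_{j-1},t_j]$, where $t_j=\lceil e^{2j\epsilon}\rceil$. Its length is $\ell_j=(1-a^2)t_j+O(1)$, and its input type is $\hat P_j$. Eve's type in the block is equivalent to
$$\eta_j\triangleq\ell_j^{-1/2}\sum_{t_{j-1}<t\le t_j}g(Y_{2,t}).$$

### A. Policy Description

*1) Estimation.* Let $\hat V$ be the empirical channel from $X$ to $Y_1$ in a block, and let $\bar s\in\mathcal S$ minimize $\|\hat V-V_{\bar s}\|$. The one-step estimate is $\tilde s\triangleq\bar s+T_{\bar s}(\hat V-V_{\bar s})$, where
$$T_s(\Delta)\triangleq\frac1{J_1(s)}\sum_{x,y}P_s(x)\frac{\dot V_s(y|x)}{V_s(y|x)}\Delta(y|x).$$
Assumption 2, compactness and the identity $T_s(\dot V_s)=1$ give, uniformly in $s$,
$$\bar s-s=O(\|\hat V-V_s\|),\qquad\tilde s-s=T_s(\hat V-V_s)+O(\|\hat V-V_s\|^2).\tag{5}$$

*2) Encoding.* Tx begins with a fixed, sufficiently large number of blocks of nearly uniform type. Later blocks are grouped into frames of $N$ blocks. Within a frame, label the blocks $1,\dots,N$ and the two preceding blocks $-1$ and $0$. The *pilot* is $u\triangleq\bar s_{-1}$.

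A *design* assigns two matrices to each $u$, with norms bounded uniformly in $u$. One is a $dN\times dN$ covariance $\mathsf U$. The other is a $dN\times N$ matrix $\mathsf H$ with entries $H_{ji}\in\mathbb R^d$, for $1\le j\le N$ and $0\le i<N$, satisfying
$$H_{ji}=0\quad(i\ge j),\qquad\sum_{i<j}a^{j-i}H_{ji}=\frac{\beta_u}{\sqrt{J_1(u)}}.\tag{6}$$

At the start of the frame, Tx draws a dither $U=(U_1,\dots,U_N)\sim\mathcal N(0,\mathsf U)$. Before block $j$, it finds the unique vector $\tilde P_j$ whose entries sum to one and which solves
$$\sqrt{\ell_j}\,\tilde P_jW_ug=\sum_{i<j}H_{ji}\sqrt{\ell_iJ_1(u)}\,(\tilde s_i-u)+U_j.\tag{7}$$
It takes $\hat P_j$ to be the nearest type whose entries are all at least $\frac12\min_{s,x}P_s(x)$. It then sends a uniformly random sequence of that type.

### B. Policy Analysis

Let $\mathcal H$ consist of the inputs and Eve's outputs through block $0$, together with the feedback through block $-1$. Put $\ell=\ell_1$ and
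$$\mathsf C_u\triangleq\mathsf H\mathsf H^{\mathsf T}+\mathsf U+\mathsf I-\mathsf I_N\otimes\Sigma_u.\tag{8}$$

**Lemma 7.** *Fix a design and consider any frame after the first. Uniformly in $s$, outside an $\mathcal H$-measurable event of probability $O(\ell^{-3})$, we have $|u-s|=O(\ell^{-2/5})$ and:*

*(a) Given $\mathcal H$, the smoothed vector $(\eta_1,\dots,\eta_N)$ is within $O(\ell^{-2/5})$ of $\mathcal N(0,\mathsf C_u)$ in total variation.*

*(b) Given $\mathcal H$, the divergence of Eve's outputs in the frame from the product law $Q$ is at most $\frac12\operatorname{tr}\psi(\mathsf C_u-\mathsf I)+O(\ell^{-1/3})$.*

*Proof:* Appendix B. ∎

On the exceptional event, the conditional divergence is $O(\ell)$, because $Q$ is positive. Block lengths grow geometrically, so all error terms are summable. The chain rule and convexity give
$$D_n(s)\le O(1)+\sum_{\text{frames begun by time }n}\mathbb E_s\big[\tfrac12\operatorname{tr}\psi(\mathsf C_u-\mathsf I)\big].\tag{9}$$

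*1) Bounded leakage.* Take $N=1$ and $\mathsf H=\beta_u/(a\sqrt{J_1(u)})$. Set $\sigma^2=1+\max_sJ_2(s)/(a^2J_1(s))$ and
$$\mathsf U=(\sigma^2-1)\mathsf I+\Sigma_u-\mathsf H\mathsf H^{\mathsf T}\succeq0.$$
Then $\mathsf C_u=\sigma^2\mathsf I$ for every $u$.

By Lemma 7(a), Eve's type in a block has a conditional law within expected total variation $O(\ell^{-2/5})$ of one fixed law. This holds given $(S,\mathcal H)$, and hence also given her past alone. There are at most $(\ell+1)^d$ types, so the two conditional entropies differ by $O(\ell^{-2/5}\log\ell)$. Given the type, the order of her symbols is uniform and carries no information. Summing over blocks proves Theorem 3.

*2) Bounded divergence.* If $J_1>J_X$ on $\mathcal S$, choose $\epsilon$ so that $a^2J_1\ge J_X$ on $\mathcal S$. Keep the same $N$ and $\mathsf H$. Since $\mathsf H^{\mathsf T}\Sigma_u^{-1}\mathsf H=J_X/(a^2J_1)\le1$, the matrix $\mathsf U=\Sigma_u-\mathsf H\mathsf H^{\mathsf T}$ is a covariance. Now $\mathsf C_u=\mathsf I$, and (9) proves Theorem 4(i).

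*3) The logarithmic constant.* For each $u$, there is a smooth, even, compactly supported $w\ge0$ with $\Gamma_u(w)<J_1(u)$ and cost below $c(u)+\delta/4$. Indeed, Lemma 5 allows strict feasibility, convexity allows symmetrization, and we may then truncate and mollify.

Both strict inequalities persist near $u$, so finitely many functions $w$ serve all of $\mathcal S$. For all small $\epsilon$, their supports lie in $(-\pi/\epsilon,\pi/\epsilon)$ and the one serving $u$ has $\Gamma_u(w)<a^2J_1(u)$.

Transfer $w$ to the circle by $\varphi=\epsilon\omega$. Its cost becomes $\langle\psi(w)\rangle/(4\epsilon)$. Work in the eigenbasis of $\Sigma_u$, let $\Phi_i$ be the outer factor of $r_i+w$, and define a vector filter $h$ with coordinates
$$h^{(i)}(z)\triangleq\frac{b_i}{\sqrt{J_1(u)}}\cdot\frac{z\,\Phi_i(z)}{a\,\Phi_i(a)}.$$
Then $h(0)=0$ and $h(a)=\beta_u/\sqrt{J_1(u)}$. Wrapping the Cauchy density can only increase the integral of $\log(1+w/r_i)$. Hence, on the circle,
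$$h^*(\Sigma_u+w\mathsf I)^{-1}h=\frac1{a^2J_1(u)}\sum_ib_i^2e^{-\langle p_a\log(r_i+w)\rangle}<1.\tag{10}$$

The strict inequality survives replacing each $\Phi_i$ by a close real polynomial. It also survives a small change of $u$, after the linear coefficient of $h$ is adjusted to restore the value at $a$. By compactness, we may take $h(z)=\sum_{l=1}^Lh_lz^l$ with degree and coefficients bounded uniformly in $u$.

Set $H_{ji}=h_{j-i}$ in the rows $j\ge L$. In earlier rows use the single entry $H_{j,j-1}=\beta_u/(a\sqrt{J_1(u)})$. Then (6) holds. With $\mathsf A\triangleq\mathsf H\mathsf H^{\mathsf T}-\mathsf I_N\otimes\Sigma_u$, choose $\mathsf U=\mathsf A_-$. This gives $\mathsf C_u-\mathsf I=\mathsf A_+$.

Up to a perturbation whose rank and norm are bounded independently of $N$, the matrix $\mathsf A$ is block circulant. Its Fourier blocks are $hh^*-\Sigma_u$, evaluated at the $N$th roots of unity. Each block has at most one positive eigenvalue, and (10) bounds that eigenvalue by $w$. Eigenvalue interlacing and Riemann summation give, for large $N$ and all $u$,
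$$\tfrac12\operatorname{tr}\psi(\mathsf A_+)\le\tfrac N2\langle\psi(w)\rangle+o(N)\le2N\epsilon\big(c(u)+\delta/2\big).$$
At most $1+(\log n)/(2N\epsilon)$ frames begin by time $n$. The pilots converge to $s$ as in Lemma 7, and $c$ is uniformly continuous. Thus (9) proves Theorem 4(ii).

### C. Converse

Eve filters the sequence $\eta_j$ and measures the energy of the result. We show that a small energy would turn Tx's inputs into impossibly accurate estimates of the state.

If $c(s_0)=0$, take $\mathcal A_n=\mathcal Y_2^n$. Otherwise $J_1<J_X$ at $s_0$. Quantities without a state argument are evaluated at $s_0$, in the eigenbasis of $\Sigma$. Take $\epsilon$ small enough that
$$J'\triangleq J_1\frac{e^{2\epsilon}-1}{2\epsilon}<J_X.$$

*1) The filter.* For a pmf $\alpha$ on $\{1,\dots,d\}$ and $\lambda\ge0$, let $w(\varphi)\ge0$ be the unique solution of
$$\frac w{1+w}=\lambda p_a(\varphi)\sum_i\frac{\alpha_i}{r_i+w}.\tag{11}$$
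It is smooth and even in $\varphi$, continuous in $(\alpha,\lambda)$, and strictly increasing from $0$ to $\infty$ in $\lambda$. Put $v_i=\langle p_a\log(r_i+w)\rangle$. There is a unique $\lambda(\alpha)>0$, continuous in $\alpha$, for which $\sum_ib_i^2e^{-v_i}=J'$. Brouwer's theorem then gives an $\alpha$ with
$$\alpha_i=b_i^2e^{-v_i}/J'\quad\text{for all }i.$$
Fix this $\alpha$ and the corresponding $\lambda$ and $w$.

For small $\epsilon$,
$$\frac{\langle\psi(w)\rangle}{4\epsilon}\ge c(s_0)-\frac\delta2.\tag{12}$$
To see this, note that the left side is the cost of $\tilde w(\omega)=w(\epsilon\omega)\mathbf 1\{|\omega|\le\pi/\epsilon\}$. If that cost is below $c(s_0)$, then $\langle w\rangle\le2\langle\psi(w)\rangle+1=O(1)$. Wrapping adds only $O(\epsilon)$ to the density of $\epsilon\omega$ on $[-\pi,\pi]$. Hence $\Gamma(\tilde w)\le J'e^{O(\epsilon)}$, and Lemma 5 gives (12).

Let $k^{(i)}$ be the outer factor of $\lambda\alpha_ip_a/(r_i+w)$, signed so that $k^{(i)}(a)b_i\ge0$. It is zero if $\alpha_i=0$. By (11), the vector $k$ satisfies $|k|^2=w/(1+w)$. Since $\langle p_a\log p_a\rangle=-\log(1-a^2)$,
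$$\gamma\triangleq\sqrt{1-a^2}\;k(a)\cdot\beta=\sum_i|b_i|\sqrt{\lambda\alpha_ie^{-v_i}}=\sqrt{\lambda J'}.$$
Also $\lambda=\langle k^*(\Sigma+w\mathsf I)k\rangle$. Therefore
$$\gamma^2/J'+\langle k^*(\mathsf I-\Sigma)k\rangle=\langle(1+w)|k|^2\rangle=\langle w\rangle.$$

Set $\xi=\epsilon\delta/3$. Replace $k$ by a close real polynomial $\sum_{l=0}^Lk_lz^l$, and update $\gamma$ accordingly. We can keep $\gamma>0$ and $\max|k|<1$, while
$$\gamma^2/J'+\langle k^*(\mathsf I-\Sigma)k\rangle\ge\langle w\rangle-\xi,\tag{13}$$
$$-\langle\log(1-|k|^2)\rangle\le\langle\log(1+w)\rangle+\xi.\tag{14}$$

*2) The test.* Let $j_1$ be the last block completed by time $n$. Put $j_0=\lceil\sqrt{j_1}\rceil$ and $m=j_1-j_0+1\sim(\log n)/(2\epsilon)$. For $j_0\le j\le j_1$, let $Z_j=\sum_lk_l\cdot\eta_{j-l}$. Define
$$\mathcal A_n\triangleq\Big\{\sum_{j=j_0-L}^{j_1}|\eta_j|^2>Km\Big\}\cup\Big\{\sum_{j=j_0}^{j_1}Z_j^2\ge m(\langle w\rangle-2\xi)\Big\}.$$

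Under $Q^{\otimes n}$, the $\eta_j$ are independent and uniformly sub-Gaussian. For a large constant $K$, the first event therefore has probability at most $n^{-c(s_0)}$.

All the blocks used have length at least $e^{\epsilon\sqrt m}$ for large $n$. Outside the first event, (F1) shows that the joint smoothed density is $1+o(1)$ times the standard Gaussian density. Smoothing changes $\sum Z_j^2$ by $o(1)$ there. For standard Gaussian $\eta_j$, (F3) gives
$$\log\mathbb E\exp\Big(\tfrac12\sum_jZ_j^2\Big)\le-\tfrac m2\langle\log(1-|k|^2)\rangle.$$
Markov's inequality, (14) and (12) now yield, for large $n$,
$$Q^{\otimes n}(\mathcal A_n)\le n^{-c(s_0)}+2e^{-\frac m2(\langle\psi(w)\rangle-3\xi)}\le n^{-c(s_0)+\delta}.$$

*3) Inputs as estimators.* Take any policy, and draw $s$ uniformly from a small closed interval $\mathcal I$ that is a neighborhood of $s_0$ in $\mathcal S$. All estimates below are uniform over policies. Define
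$$\zeta_j(s')\triangleq\sqrt{\ell_j}\,\hat P_jW_{s'}g,\qquad A_j(s')\triangleq\sum_lk_l\cdot\zeta_{j-l}(s').$$
Given $(s,\Omega,Y_1^n)$, the vectors $\nu_j=\eta_j-\zeta_j(s)$ are independent and centered, with bounded fourth moments. Hence $\sum|\nu_j|^2\le C_0m$ with probability tending to one, for some constant $C_0$. When this bound holds, the first event in $\mathcal A_n$ occurs unless
$$\mathcal E\triangleq\Big\{\sum_{j=j_0-L}^{j_1}|\zeta_j(s)|^2\le2(K+C_0)m\Big\}$$
occurs. It remains to work on $\mathcal E$.

On $\mathcal E$, invertibility of $W_s$ forces $\hat P_j=P_s+o(1)$, uniformly in $j$. Thus $\nu_j$ has conditional covariance $\mathsf I-\Sigma_s+o(1)$. The terms of $\sum Z_j^2$ that are linear or quadratic in the $\nu_j$ have conditional variance $O(m)$. Chebyshev's inequality gives
$$\frac1m\sum_jZ_j^2=\frac1m\sum_jA_j(s)^2+\langle k^*(\mathsf I-\Sigma_s)k\rangle+o_{\mathbb P}(1).\tag{15}$$

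Let $s_j^\circ$ minimize $|A_j(\cdot)|$ over $\mathcal I$. It depends only on the inputs through block $j$. On $\mathcal E$, for all $s'\in\mathcal I$,
$$\dot A_j(s')=-\sqrt{t_j}\,\big(\gamma+O(|\mathcal I|)+o(1)\big).$$
So $A_j$ is monotone on $\mathcal I$. Whether or not it has a zero there, $|A_j(s)|\ge|A_j(s)-A_j(s_j^\circ)|$. Consequently,
$$A_j(s)^2\ge\big(\gamma^2-O(|\mathcal I|)-o(1)\big)\,t_j(s_j^\circ-s)^2.\tag{16}$$
In particular, $\sum_jt_j(s_j^\circ-s)^2=O(m)$ on $\mathcal E$.

*4) A pathwise lower bound on the errors.* Let $\mathsf L_s=\prod_{t\le t_{j_1}}V_s(Y_{1,t}|X_t)$. Define a competing likelihood $\mathsf L_\circ$ as follows. Through time $t_{j_0}$, it is the uniform mixture over $\mathcal I$. In block $j+1$, for $j_0\le j<j_1$, it uses the kernel $V_{s_j^\circ}$. For fixed $\Omega$, this is a pmf on feedback sequences that does not depend on $s$.

On $\mathcal E$, the state lies within $O(\sqrt{m/n})$ of $s_{j_1}^\circ$. Changing measure and integrating over $s$ gives, for every $\tau>0$,
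$$\mathbb P\big(\mathcal E,\ \mathsf L_s\le n^{1/2-\tau}\mathsf L_\circ\big)\le n^{1/2-\tau}\,\frac{O(\sqrt{m/n})}{|\mathcal I|}\to0.\tag{17}$$

We next bound the same likelihood ratio from above. The log-likelihood of the initial segment is $O(t_{j_0})$-Lipschitz in $s$. That segment therefore contributes at most $O(\log t_{j_0})=o(m)$ to $\log(\mathsf L_s/\mathsf L_\circ)$. The rest is
$$\sum_{j=j_0}^{j_1-1}\ell_{j+1}\,\mathbb D(V_s\|V_{s_j^\circ}\mid\hat P_{j+1})$$
plus a martingale. The martingale's predictable variation is $O\big(\sum_j\ell_{j+1}(s_j^\circ-s)^2\big)$, which is $O(m)$ on $\mathcal E$. Stopping it before this bound is exceeded shows that it is $O_{\mathbb P}(\sqrt m)$ on $\mathcal E$. Expanding the divergences gives
$$\log\frac{\mathsf L_s}{\mathsf L_\circ}\le\frac{J_1+O(|\mathcal I|)}2\sum_j\ell_{j+1}(s_j^\circ-s)^2+o_{\mathbb P}(m).\tag{18}$$

Recall that $\ell_{j+1}\sim(e^{2\epsilon}-1)t_j$ and $\log n\sim2\epsilon m$. Combining (16)–(18), on $\mathcal E$,
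$$\frac1m\sum_jA_j(s)^2\ge\frac{\gamma^2}{J'}-O(|\mathcal I|)-o_{\mathbb P}(1).$$
For small enough $\mathcal I$, (13) and (15) now imply $\mathbb P(\mathcal E,\,Y_2^n\notin\mathcal A_n)\to0$. This proves Theorem 4(iii).

Finally, data processing gives
$$D_n(s)\ge\mathbb P_s(Y_2^n\in\mathcal A_n)\,(c(s_0)-\delta)\log n-\log2.$$
Cover $\mathcal S$ by finitely many such intervals, on each of which $c$ varies by at most $\delta$. Letting $\delta\to0$ gives the lower bounds in (2). Part (ii) gives the upper bounds. ∎

## Appendix A: Proof of Lemma 5

For $x_\mu(\omega)=\mu/(1+\omega^2)$, direct integration gives
$$\int p\log(1+x_\mu)=2\log\frac{1+\sqrt{1+\mu}}2,\qquad\frac1{8\pi}\int\psi(x_\mu)=\frac18\big(\sqrt{1+\mu}-1\big)^2.$$
Take $\mu=4(\kappa-\sqrt\kappa)$. The two expressions become $\log\kappa$ and $\frac12(\sqrt\kappa-1)^2$. Since
$$\Gamma_s(w)=\sum_i\frac{b_i^2}{r_i}\exp\Big(-\int p\log(1+w/r_i)\Big),$$
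the function $w=r_{\max}x_\mu$ is feasible. This gives the upper bound in (3).

If $w$ is feasible, then $x=w/r_{\min}$ satisfies $\int p\log(1+x)\ge\log\kappa$. At each $\omega$, the value $x_\mu(\omega)$ minimizes $\psi(x)-\pi\mu p(\omega)\log(1+x)$. Hence $\int\psi(x)\ge\int\psi(x_\mu)$. The lower bound follows from $\psi(rx)\ge r^2\psi(x)$, valid for $0<r\le1$ and $x\ge0$.

The cost and $\Gamma_s$ are convex in $w$. The value of (1) is therefore a finite convex function of the level on $(0,\infty)$, and so it is continuous there.

Finally, $\Gamma_s(w)=\beta_s^{\mathsf T}\phi_w(\Sigma_s)\beta_s$, where $\phi_w(r)=\exp(-\int p\log(r+w))$. We have $\phi_w(r)\le1/r$ and $|\phi_w'(r)|\le1/r^2$. A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map in Frobenius norm. Thus $|\Gamma_s(w)-\Gamma_{s'}(w)|\le C|s-s'|$, uniformly in $w$. Continuity in the level now gives continuity of $c$. ∎

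## Appendix B: Proof of Lemma 7

Here $\tilde O$ hides powers of $\log\ell$. An event is *negligible* if its probability decays faster than every power of $\ell$.

Every input letter has frequency bounded below in every block used. By Hoeffding's inequality, outside a negligible event, $\|\hat V_i-V_s\|\le\ell^{-1/2}\log\ell$ for $-1\le i<N$, and $|U|\le\log\ell$. Then (5) and (7) show that $u-s$ and $\tilde P_j-P_s$ are $O(\ell^{-1/2}\log\ell)$. It follows that $\hat P_j=\tilde P_j+O(1/\ell)$. The same argument in the previous frame controls $\hat P_0$.

Fix an $\mathcal H$ for which these bounds on $u$ and $\hat P_0$ hold. The feedback in block $0$ is still fresh under this conditioning, because the two outputs are conditionally independent.

Let $G_i=\sqrt{\ell_iJ_1(s)}\,T_s(\hat V_i-V_s)$. Given the inputs, the mean of $\eta_j$ is
$$\begin{aligned}\sqrt{\ell_j}\,\hat P_jW_sg&=\sqrt{\ell_j}\,\tilde P_jW_ug-\sqrt{\ell_j}\,\beta_u(s-u)+\tilde O(\ell^{-1/2})\\&=\sum_{i<j}H_{ji}G_i+U_j+\tilde O(\ell^{-1/2}).\end{aligned}$$
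The second line uses (5)–(7). In particular, (6) cancels the error of the pilot.

Given the dither, the past and the inputs of block $i$, the variable $G_i$ is a normalized sum as in (F2). Its variance is $1+O(\|\hat P_i-P_s\|)$. Coupling block by block yields independent standard Gaussians $G_i'$, independent of $U$, with $\mathbb E|G_i-G_i'|=\tilde O(\ell^{-1/2})$.

Now condition also on all inputs, the feedback, the dither and the coupling. Eve's count vectors are independent across blocks. Each is a sum of $d+1$ independent multinomials with sizes of order $\ell$. By (F1) and Hoeffding's inequality, a smoothed multinomial is within $\tilde O(\ell^{-1/2})$ of its Gaussian approximation in total variation. The same holds for the smoothed sum: replace the summands one at a time, noting that a bounded shift changes the first Gaussian by only $O(\ell^{-1/2})$.

After normalization, each block has covariance $\mathsf I-\Sigma_u+\tilde O(\ell^{-1/2})$, which is uniformly positive definite. Total variation between such Gaussians is Lipschitz in their means and covariances. We may therefore replace the mean by $\mathsf HG'+U$ and the covariance by $\mathsf I-\mathsf I_N\otimes\Sigma_u$. Averaging proves (a), with error $\tilde O(\ell^{-1/2})$.

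For (b), Eve's conditional law is invariant under permutations within each block. Its divergence therefore equals $\int f\log(f/f_Q)$, where $f$ and $f_Q$ are the smoothed densities under the policy and under $Q$. Outside a ball of radius $C\log\ell$, the mass of $f$ is negligible and $\log(f/f_Q)\le O(\ell)$. Inside the ball, (F1) replaces $\log f_Q$ by the standard Gaussian log-density, with error $\tilde O(\ell^{-1/2})$. That log-density is $\tilde O(1)$ on the ball.

Moreover, $f=O(\ell^{dN/2})$. For nonnegative $x,y$ bounded by a fixed power of $\ell$,
$$|x\log x-y\log y|\le C(|x-y|+\ell^{-1})\log\ell.$$
The ball has volume $\tilde O(1)$. The total variation estimate thus lets us replace $f$ by the density of $\mathcal N(0,\mathsf C_u)$, at a cost of $\tilde O(\ell^{-1/2})$. This proves (b). ∎

## Appendix C: Proof of Proposition 2

All input probabilities are bounded below. By Azuma's inequality, with probability $1-O(t^{-10})$ the following holds at every time $t'\in[\sqrt t,t]$. The input frequencies are bounded below, and the empirical channel is within $t'^{-1/2}\log t$ of $V_s$.

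The maximum-likelihood estimate minimizes the conditional divergence from the empirical channel. Pinsker's inequality and Assumption 2 therefore give $\hat s_{t'}-s=O(t'^{-1/2}\log t)$. Summing these errors and applying Azuma's inequality again shows that the input type at time $t$ is $P_s+O(t^{-1/2}\log t)$. Expanding the likelihood equation yields
$$\hat s_t-s=\frac{\Lambda_t}{tJ_1(s)}+O\Big(\frac{\log^2t}t\Big),\qquad\Lambda_t\triangleq\sum_{i\le t}\frac{\dot V_s}{V_s}(Y_{1,i}|X_i).$$

Given the past, $g(Y_{2,t})$ has mean $\beta_s(\hat s_{t-1}-s)+O((\hat s_{t-1}-s)^2)$. Its centered version and the increment of $\Lambda_t$ are bounded martingale differences. They are conditionally uncorrelated, and their conditional covariances tend to $\mathsf I$ and $J_1(s)$.

Apply the martingale functional central limit theorem [16]. Any fixed number of consecutive normalized dyadic sums converges in law, as the first index grows, to a segment of
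$$\nu_j+\frac{\beta_s}{\sqrt{J_1(s)}}\,2^{-(j-1)/2}\int_{2^{j-1}}^{2^j}\frac{B_t}t\,dt.$$
Here $B$ is a Brownian motion, and the $\nu_j$ are independent standard Gaussian vectors, independent of $B$. This sequence is stationary and Gaussian, with geometrically decaying covariances. Since $\operatorname{Var}\int_1^2B_t\,dt/t=2(1-\log2)$, its mean squared norm is the claimed limit.

The actual normalized sums have bounded fourth moments. The average squared norm over a long window is therefore close to that limit in $L^1$, once the window starts late enough. Averaging over consecutive windows proves the convergence.

If $J_2/J_1$ is not constant, it has a nonzero derivative on some interval. Its value at a uniform $S$ then has a nonatomic component. Eve recovers that value consistently, so Fano's inequality, applied to ever finer quantizations, gives $\mathbb I(S;Y_2^n)\to\infty$. ∎

## Appendix D: Proof of Theorem 6

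We use feedback keys as in [1], [17]. Choose $R'>R$ satisfying (4), and then a small $\xi>0$. All our designs allow arbitrarily small $\epsilon$. We may therefore assume $a^2R'>R$ and $(1-a^2)\max_sR_{\rm key}(s)<\xi/2$. Fix a sufficiently fine finite grid in $\mathcal S$.

*Encoding.* Only complete blocks of length at least $\sqrt n$ carry data. They occupy a fraction at least $a^2-o(1)$ of the time. The *label* of a block consists of its type, chosen as before, and the grid point $v$ nearest to the pilot.

For each block and each possible label, draw an independent codebook uniformly from the type class. Its three indices are a message of rate $R'$, a private random index of rate $R_1(v)-R'-\xi$, and a key of rate $R_{\rm key}(v)-\xi$. The key is an independent random hash of the preceding block of feedback.

The law of a block's joint input-feedback type depends only on its input type. Hence the sequence $\mathcal T$ of labels and joint types has the same law as without coding. It is independent of the messages, codebooks and hashes. Except with superpolynomially small probability, all relevant joint types are close to $P_s(x)V_s(y|x)$, and all selected grid points are close to $s$. Condition on such a $\mathcal T$.

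*Reliability.* For every label, Rx computes the key. It then looks for a codeword with that key whose empirical mutual information with its output exceeds $R_1(v)-\xi/2$. The transmitted word passes this test. By the method of types, any other word passes with probability at most $\operatorname{poly}(\ell_j)e^{-\ell_j(R_1(v)-\xi/2)}$. There are polynomially many labels and $O(e^{\ell_j(R_1(v)-\xi)})$ candidates per label. The error probability is thus exponentially small in $\ell_j$.

*Secrecy.* We use two standard bounds.

- Randomly hashing a uniform variable on $A$ points to $B$ values gives a key within $\frac12\sqrt{B/A}$ of uniform in total variation, jointly with the hash (the leftover hash lemma; see [18]).
- A random constant-composition codebook whose rate exceeds the mutual information by a fixed margin approximates the output of a uniform word of that type. The expected total variation is exponentially small [19].

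Given the earlier variables, the input of block $j-1$ and Eve's output in that block, the feedback is uniform on a conditional type class. This class has size at least $e^{\ell_j(R_{\rm key}(v)-3\xi/4)}$. Given $\mathcal T$, that feedback affects later inputs only through the key. We may therefore replace the keys, one at a time, by fresh uniform keys, at an exponentially small cost.

The key and the private index have total rate above $R_2(s)+\xi$. By the second bound, the joint law of the message and $Y_2^n$ is close to the product of the message law and Eve's uncoded law. Averaged over the code and $\mathcal T$, both this total variation and the decoding error are superpolynomially small, uniformly in $s$.

Markov's inequality selects one code that is good on an $n^{-5}$-net of $\mathcal S$. The law of any policy is $O(n)$-Lipschitz in $s$ in total variation, so both quantities are $O(n^{-4})$ for all $s$. Continuity of entropy on $\mathcal Y_2^n$ and positivity of $Q$ now give the claims about message leakage, state leakage and $D_n$.

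*Sensing.* Apply the one-step estimator to all $n$ symbols. The input frequencies are bounded below and converge in probability to $P_s$. By (5) and martingale fourth-moment bounds, its error is $\Lambda_n/(nJ_1(s))$ plus a term of $L^2$ norm $o(n^{-1/2})$. Since $\mathbb E_s\Lambda_n^2=nJ_1(s)(1+o(1))$, the stated mean squared error follows. ∎
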